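# The Least Subsidy for Truthful Large-Scale Device-to-Device Resource Trading

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a device-to-device (D2D) market, each user trades only with others in radio range. Gao, Courcoubetis and Duan make such a market truthful by subsidizing trades and recovering the money through a subscription fee. In this paper, we ask how large this fee has to be. We consider Poisson buyers and sellers of density $\rho$ on a sufficiently large two-dimensional torus with unit radio range. Quantities are bounded, values and costs have densities on $[0,1]$ bounded above and below, and all are independent. As $\rho$ grows, we prove that the least per-user fee supporting efficient, Bayesian incentive compatible and interim individually rational trading is $\exp(-\Theta(\rho^{2/3}))$. So is the least per-user welfare loss without a fee. Then, we show that the least loss with $r$ communication rounds is $\Theta(1/(\rho r^2))$, for $r$ between a large constant and $\exp(b\rho^{2/3})$ with $b>0$ a constant. With public positions and unrestricted messages, it is attained by a prior-free auction that is truthful in dominant strategies and never runs a deficit. Finally, we show that no truthful, individually rational pricing of the greedy allocation has a fee of $o(\rho^{-2})$.

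## 1 INTRODUCTION

### 1.1 Background and Motivation

Mobile users can sell spare data, energy or computation to nearby devices. The resulting market is very large, yet each participant meets only a small part of it. The distributed double auction of [5] matches users greedily and adds correction payments to elicit truthful reports. A subscription fee pays for these corrections. Some subsidy is to be expected, since efficient bilateral trade cannot finance itself [19]. However, [5] does not estimate the fee or ask whether another mechanism could charge much less.

For fully connected markets the answer is classical. With $m$ traders per side and regular distributions, efficiency requires a subsidy of order $1/m$ per trader, and budget balance costs order $1/m^2$ in welfare per trader [8, 16, 23]. In a D2D market it is unclear what should replace $m$. It could be the number of neighbors, the whole population, or something in between.

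Several works study trade on networks. Trade reduction is extended in [1, 2], with guarantees that depend on the number of trades per class or component of traders. In [3, 12], budget-balanced mechanisms obtain a constant fraction of the optimal gains on arbitrary graphs. The worst-case deficit on a given network is characterized in [24], and the average efficiency of greedy D2D matching is analyzed in [6]. To our knowledge, no rate is known for the necessary subsidy or welfare loss in a planar market with a bounded trading range.

### 1.2 Our Solution and Contributions

We use the allocation problem and Poisson geometry of [5] with two changes. The region is a large torus, and values and costs are continuous on a common interval, as in [19]. Each user has $\pi\rho$ neighbors on average. Our main contributions, for large $\rho$, are:

- We show that the least fee for efficient trading and the least loss without a fee are both $\exp(-\Theta(\rho^{2/3}))$ per user. The lower bound covers all Bayesian incentive compatible and interim individually rational mechanisms, including centralized ones that know the distributions.
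- We design a deficit-free distributed auction that needs no prior and elicits both types and quantities in dominant strategies. It loses $O(1/(\rho r^2))$ per user in $r$ communication rounds, for $r$ from a large constant up to $\exp(b\rho^{2/3})$. No $r$-round algorithm has a loss of smaller order in this range, even if incentives are ignored.
- We prove that the greedy allocation loses $\Omega(\rho^{-2})$ per user, and needs a fee of at least this order along an unbounded sequence of densities.

The exponent $2/3$ comes from the planar matching theorems of [11, 20, 22], which we use as tools. The same phenomenon governs the correlation length of the random field Ising model [4]. The main new step is to turn a local imbalance of supply and demand into a deficit that no payment rule can avoid.

The paper is organized as follows. Section 2 gives the model, and Section 3 the auction. Section 4 proves the general lower bound. Sections 5 and 6 treat communication rounds and the greedy allocation. Detailed proofs are in the appendices.

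## 2 SYSTEM MODEL

### 2.1 Problem Description

Buyers and sellers form independent Poisson processes, each of intensity $\rho$, on a square torus of integer side $R\ge10$. The mean number of users is $n=2\rho R^2$. A buyer and a seller are *linked* if their distance is at most 1. Positions and roles are public.

User $a$ privately knows her quantity $q_a\in\{1,\dots,Q\}$ and her type $\theta_a\in[0,1]$. The type is a unit value $v_i$ for buyer $i$ and a unit cost $c_j$ for seller $j$. All quantities and types are independent of each other and of positions, and are identically distributed on each side. The type distributions $F_B,F_S$ have densities between $1/\kappa$ and $\kappa$. The letters $b,C$ denote positive constants that depend only on these distributions and may change from line to line.

Let $f_{ij}$ be the amount traded on link $ij$, and let $y_a$ be the total traded by user $a$. The welfare maximization problem is

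$$\mathcal P_1:\quad \max\ W(f)=\sum_{ij}(v_i-c_j)f_{ij}\quad\text{s.t.}\quad y_a\le q_a,\quad f_{ij}\in\{0,1,2,\dots\}.$$

We write $W^*$ for its value and $W^*_{-a}$ for the value without user $a$. A buyer values her purchase at $v_i\min\{q_i,y_i\}$, a seller bears cost $c_jy_j$, and utilities are quasilinear. As in [5], sellers cannot overstate their supplies.

### 2.2 Mechanisms and Performance Measures

A mechanism maps reports to a feasible allocation and payments, possibly at random. We require:

- (E1) *Incentive compatibility.* Given her own position and private information, truthful reporting maximizes each user's expected utility when the others are truthful.
- (E2) *Individual rationality.* This expected utility is non-negative.

The *loss* and the *fee* of a mechanism are

$$\ell=\frac{\mathbb E[W^*-W]}{n},\qquad \varphi=\frac{\mathbb E[\text{net payment from the platform to all users}]}{n}.$$

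Thus $\varphi$ is the subscription, collected before users learn their types, at which the platform breaks even. The Vickrey-Clarke-Groves (VCG) mechanism solves $\mathcal P_1$ and leaves user $a$ the utility $W^*-W^*_{-a}$. It satisfies (E1) and (E2), and we denote its fee by $\varphi^*$.

### 2.3 Single-Price Benchmark

The set $U_t$ of users *active* at price $t$ consists of the buyers with $v_i>t$ and the sellers with $c_j\le t$. Let

$$\bar D(t)=\mathbb E[q_i](1-F_B(t)),\qquad \bar S(t)=\mathbb E[q_j]F_S(t).$$

Both curves have absolute slopes between $1/\kappa$ and $\kappa Q$, and they cross at a unique $p\in(0,1)$. Put $\bar y_a=q_a\mathbf 1\{a\in U_p\}$ and $\bar W=\sum_a|\theta_a-p|\bar y_a$. Since purchases equal sales, every feasible allocation satisfies

$$\bar W-W(f)=\sum_a|\theta_a-p|\,|y_a-\bar y_a|. \tag{1}$$

We call $\gamma=\mathbb E[\bar W-W]/n$ the *gap*. If $\gamma^*$ is the gap of the optimum, then $\ell=\gamma-\gamma^*\le\gamma$.

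We use two standard facts about Poisson processes [9].

- The *Mecke formula* computes an expected sum over users, or pairs of users, by adding those users to an independent market and integrating against their intensities.
- The *Poincaré inequality* bounds the variance of a square-integrable $Z$ by the integral of $\mathbb E(\nabla_aZ)^2$ against the intensity, where $\nabla_aZ$ is the change caused by adding user $a$.

## 3 DISTRIBUTED AUCTION WITHOUT A FEE

In this section, we propose an auction and use it to bound both the least loss and the least fee. It borrows a price from a separate group of traders, as in MUDA [21], and uses VCG payments with a reserve price on each side, as in [14].

Choose $s\ge1$ with $R/s$ an even integer. Divide the torus into square *cells* of side $s$, and pair adjacent cells into *blocks*. Divide each cell into $\lceil3s\rceil^2$ equal square *tiles*. In one communication round, each user sends a message of any length to her neighbors. We assume that messages are relayed faithfully.

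**Algorithm 1:** Paired-cell auction

**Communication phase:** Users flood their positions and reports within their block for $3\lceil3s\rceil$ rounds. A user continues only if she has learned of a buyer and a seller in every tile of the block.

**Allocation phase:** In each cell, using the reported data:

- Set the reserve $\hat p$ to the least $t\in[0,1]$ at which total active demand in the *other* cell of the block is at most total active supply there.
- Admit the users of this cell who are active at $\hat p$, and solve $\mathcal P_1$ among them.

**Pricing phase:** Let $V^B$ and $V^S$ be the maxima of $\sum_i(v_i-\hat p)y_i$ and $\sum_j(\hat p-c_j)y_j$ over feasible allocations among the admitted users. A subscript $-a$ means that $a$ is removed.

- Admitted buyer $i$ pays $v_iy_i-(V^B-V^B_{-i})$.
- Admitted seller $j$ receives $c_jy_j+(V^S-V^S_{-j})$.

All other users trade and pay nothing.

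**Proposition 1.** *Algorithm 1 uses at most $12s$ rounds. In every realization, reporting one's true type and quantity is a dominant strategy, truthful users have non-negative utility, and the platform has no deficit.*

The proof is given in Appendix A. The next proposition shows that the cells can be very large.

**Proposition 2.** *There is a constant $b_0>0$ such that the following holds for $\rho\ge C$, with $s_0=\exp(b_0\rho^{2/3})$. If $s\le s_0$, Algorithm 1 has $\gamma\le C/(\rho s^2)$. If $R\ge2s_0$, then*

$$\gamma^*\le \frac{C}{\rho s_0^2},\qquad \varphi^*\le\frac{C}{\sqrt\rho\,s_0}.$$

We outline the idea. If everyone in a cell were linked, its expected total shortfall from the benchmark would be $O(1)$. The users who would then trade are selected by their private information alone, so their positions remain uniform. The Leighton–Shor theorem routes their trades over actual links as long as $(\log(\rho s^2))^{3/4}$ is small compared with $\sqrt\rho$. The details are in Appendix B.

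## 4 LOWER BOUND FOR ALL MECHANISMS

In this section, we show that no mechanism improves on the exponent $2/3$.

**Proposition 3.** *If $\rho\ge C$ and $R\ge\exp(C\rho^{2/3})$, every mechanism satisfying (E1) and (E2) has*

$$\max\{\ell,\varphi\}\ge\exp(-C\rho^{2/3}).$$

Isolated buyer-seller pairs would give only $\exp(-C\rho)$. We need a much more frequent source of market power, which we find in three steps.

### 4.1 Reduction to Critical Links

First, a nearly efficient mechanism must pay nearly the VCG subsidy.

**Lemma 1.** *Every mechanism satisfying (E1) and (E2) has $\varphi\ge\varphi^*-C\sqrt\ell$.*

For a set $U$ of users, let $\nu(U)$ be the largest total amount that they can trade, ignoring types. A link within $U$ is *critical* if deleting it lowers $\nu(U)$. Let $\chi(U)$ count these links.

**Lemma 2.** *In every realization, the VCG deficit is at least $\frac1Q\int_0^1\chi(U_t)\,dt$.*

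The proof decomposes welfare price by price. For fully connected markets, such a decomposition is used in [10], and [13] bounds the deficit using the Walrasian price gap.

### 4.2 Where Critical Links Arise

Call a set of active users on one side *unservable* if its total quantity exceeds the total quantity of its active neighbors.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $\rho\ge C$, $s=\lceil\exp(C_1\rho^{2/3})\rceil$, $N=\rho s^2$ and $R\ge s+10$. Fix an axis-parallel square $\Lambda$ of side $s$ and a price $t$ with $|t-p|\le N^{-2}$. With probability at least $3/4$, $\Lambda$ contains both an unservable set of buyers and an unservable set of sellers at price $t$.*

A region of shortage and a region of surplus must be separated by a frontier. We show that one suitably placed buyer and seller on this frontier form a critical link, however many other neighbors they have. Such a pair has probability at least inverse polynomial in $N$, which gives Proposition 3. The three lemmas and the proposition are proved in Appendix C.

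Whenever $2\le s'\le R/2$, the choice $s=R/(2\lceil R/(2s')\rceil)$ is an admissible cell side in $[s'/2,s']$. Taking $s'=s_0$ and combining Propositions 1–3 answers our question.

**Corollary 1.** *Let $\rho\ge C$ and $R\ge\exp(C\rho^{2/3})$. Over mechanisms satisfying (E1) and (E2), both $\inf\{\varphi:\ell=0\}$ and $\inf\{\ell:\varphi\le0\}$ lie between $\exp(-C\rho^{2/3})$ and $\exp(-b\rho^{2/3})$.*

## 5 OPTIMAL USE OF COMMUNICATION ROUNDS

Large cells take many rounds to coordinate. We now show that this cost is unavoidable. Call an allocation algorithm *$r$-local* if each $y_a$ is determined by shared randomness and by the positions, roles, private information and random bits of users within distance $r$ of $a$. Every $r$-round algorithm is $r$-local.

**Proposition 4.** *For $\rho,r\ge1$, every $r$-local algorithm that returns feasible allocations has $\gamma\ge b/(\rho r^2)$.*

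Intuitively, any random excess demand must be absorbed within distance $r$ of where it arises, which forces some users away from their benchmark trades. The proof is given in Appendix D.

For $r\le\sqrt{s_0}$, Proposition 2 makes $\gamma^*$ negligible compared with this bound. Running Algorithm 1 with $s'=r/12$ matches it.

**Corollary 2.** *Let $\rho\ge C$, $R\ge2s_0$ and $24\le r\le\sqrt{s_0}$. The least loss in $r$ rounds is $\Theta(1/(\rho r^2))$, whether or not the incentive and budget properties of Proposition 1 are required.*

## 6 EXTENSION TO THE GREEDY ALLOCATION

The algorithm of [5] returns the greedy allocation: take the links with $v_i>c_j$ in decreasing order of $v_i-c_j$, and trade as much as possible on each. Let $\gamma^G(\rho)$ be its gap on a fixed torus.

**Proposition 5.** *For $\rho\ge C$ and $R\ge10$:*

*(i) $b/\rho^2\le\gamma^G(\rho)\le C/\sqrt\rho$.*

*(ii) Any payments that make the greedy allocation satisfy (E1) and (E2) have $\varphi\ge-\rho\,d\gamma^G/d\rho$.*

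*(iii) There is a density $u\in[\rho,C\rho^4]$ at which all such payments have $\varphi\ge b/u^2$.*

The proof is given in Appendix E. Part (ii) is an analogue for the greedy rule of the relation between the VCG budget and returns to scale [15]. On a large torus, (i) and Proposition 2 give a greedy loss of $\Omega(\rho^{-2})$. At the densities in (iii), greedy trading also needs a far larger subsidy than efficient trading.

## 7 CONCLUSIONS

We determined how fast the cost of truthfulness vanishes in a large planar Poisson market. The least fee and the least loss are stretched exponential in the number of neighbors, with exponent $2/3$. We also found the optimal order of the loss for a limited number of rounds.

Our results are asymptotic, and the constants in the upper and lower exponents do not match. The bound on the greedy fee is proved for some density in every window $[\rho,C\rho^4]$, rather than for all densities. Discrete types, as used in [5], bounded messages and strategic relaying are left for future work.

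## A PROOF OF PROPOSITION 1

**Communication.** Call a block *open* if each of its tiles contains a buyer and a seller. Tile sides lie in $[1/4,1/3]$, so a buyer and a seller in equal or edge-adjacent tiles are linked. By alternating roles along a path of tiles, any two users of an open block are joined within $3\lceil3s\rceil\le12s$ hops. They all learn the same data and, with a common tie-breaking rule, compute the same outcome. In any other block nobody continues. Openness does not depend on reports.

**Participation and budget.** The Mendelsohn–Dulmage theorem [17] states that, given two bipartite matchings, some matching covers the left vertices of the first and the right vertices of the second. Apply it to unit copies of the admitted users. Since all weights $v_i-\hat p$ and $\hat p-c_j$ are non-negative, one allocation attains both $V^B$ and $V^S$. Welfare is the sum of the two objectives, so the chosen allocation attains both.

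Deleting buyer $i$'s trades shows that $0\le V^B-V^B_{-i}\le(v_i-\hat p)y_i$. Her payment therefore lies in $[\hat py_i,v_iy_i]$. Likewise, seller $j$'s receipt lies in $[c_jy_j,\hat py_j]$. This gives individual rationality and no deficit.

**Truthfulness.** Buyer $i$'s report affects neither her own reserve nor $V^B_{-i}$. Let $(q_i,v_i)$ be her true information. If $v_i\le\hat p$, no report gives positive utility. Otherwise, any report that gets her admitted gives utility

$$v_i\min\{q_i,y_i\}-\hat py_i+\sum_{k\ne i}(v_k-\hat p)y_k-V^B_{-i},$$

where the sum is over the other admitted buyers. Cutting her purchase to $\min\{q_i,y_i\}$ does not lower this expression and makes the allocation feasible for her true report. Hence it is at most her truthful utility $V^B-V^B_{-i}$. The argument for sellers is the same, except that no cutting is needed. ∎

## B PROOF OF PROPOSITION 2

Fix a cell and let $N=\rho s^2$. Let $D(t),S(t)$ be its total active demand and supply. Let $M$ be the sum, over both cells of its block, of

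$$\sup_t|D(t)-N\bar D(t)|+\sup_t|S(t)-N\bar S(t)|.$$

These centered processes have independent increments, so Doob's inequality gives $\mathbb EM^2\le CN$.

### B.1 Target Quantities

The slope bounds give $|\hat p-p|\le\kappa M/N$. Hence $k=\min\{D(\hat p),S(\hat p)\}$, $D(p)$ and $S(p)$ are all within $CM$ of $N\bar D(p)$.

Define targets $z_a$ by assigning $k$ units to buyers in decreasing order of value, and $k$ units to sellers in increasing order of cost. Only admitted users have positive targets. Since $\bar y$ fills users in the same orders,

$$\sum_a|z_a-\bar y_a|=|k-D(p)|+|k-S(p)|\le CM.$$

If $v_i>p$ and $z_i<q_i$, then $D(t)>k$ for all $t<v_i$. If $v_i\le p$ and $z_i>0$, then $D(v_i)<k$. In both cases the slope bounds give $|v_i-p|\le CM/N$. Sellers are symmetric, so

$$z_a\ne\bar y_a\ \Longrightarrow\ |\theta_a-p|\le CM/N. \tag{2}$$

Suppose that the block is open and the targets can be realized over links. Algorithm 1 does at least as well as the targets, so the cell contributes at most $CM^2/N$ to (1).

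### B.2 Routing the Targets

We use the Leighton–Shor theorem [11] in the form of [7, Theorem 1.1]. Except with probability $O(m^{-2})$, the empirical measure of $m$ independent uniform points in the unit square can be transported to the uniform measure with all displacements at most $C(\log m)^{3/4}/\sqrt m$.

Let $Q_B$ be the largest buyer quantity of positive probability. For $1\le l\le Q_B$, the $l$-th *layer* consists of the buyers with $z_i\ge l$. If $M\le bN$, then by (2) every layer contains all buyers with quantity $Q_B$ and value above $(1+p)/2$. Define seller layers similarly, using costs below $p/2$. By Chebyshev's inequality, all layers have at least $bN$ members except with probability $C/N$.

Condition on the numbers of users in both cells and on their quantities and types. The layers are now fixed, while positions are independent and uniform. If all layers are large, then except with probability $C/N$, each can be spread uniformly over the cell with displacements at most

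$$C(\log N)^{3/4}/\sqrt\rho\le C(3b_0)^{3/4}\le1/2.$$

Here we choose $b_0$ small and then $\rho$ large.

Summing the layers, the buyers' targets and the sellers' targets can each be moved to the same uniform measure of mass $k$, with displacements at most $1/2$. Composing the two transports gives a fractional flow over links with totals $z_a$. Integrality of bipartite flows gives an integral one.

The block fails to be open with probability at most $Cs^2e^{-\rho/16}\le1/N$. Thus the bound of B.1 applies outside an event of probability $P\le C/N$. The cell's contribution to (1) is always at most $Q$ times its population, which has mean and variance $2N$. Its expected contribution is therefore at most

$$C\,\mathbb EM^2/N+Q\big(2NP+\sqrt{2NP}\big)\le C.$$

There are $n/(2N)$ cells, so $\gamma\le C/N$. An admissible $s\in[s_0/2,s_0]$ gives the bound on $\gamma^*$.

### B.3 The VCG Fee

We use the envelope formula [18]. Fix a buyer's position and quantity, and let $Y(v)$ be her expected purchase. By (E1), her expected utility is its value at $v=0$ plus $\int_0^vY$. The formula for sellers starts from cost 1. Define

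$$h_i=\frac{1-F_B(v_i)}{F_B'(v_i)},\qquad h_j=\frac{F_S(c_j)}{F_S'(c_j)},$$

so that $0\le h_a\le\kappa$. Total utility equals welfare plus the platform's net payment. Thus (E1) and (E2) imply

$$n\varphi\ge\mathbb E\sum_ah_ay_a-\mathbb EW. \tag{3}$$

Equality holds for VCG, whose worst types have zero utility.

Let $y^*$ be the optimal quantities. Integration by parts gives $\mathbb E\sum_ah_a\bar y_a=\mathbb E\bar W$, so

$$n\varphi^*\le\kappa\,\mathbb E\sum_a|y_a^*-\bar y_a|+n\gamma^*.$$

Split users according to whether $|\theta_a-p|<\varepsilon$. By (1), the last expectation is at most $2\kappa Q\varepsilon n+n\gamma^*/\varepsilon$. Optimizing $\varepsilon$ yields $\varphi^*\le C\sqrt{\gamma^*}$. ∎

## C PROOF OF PROPOSITION 3

### C.1 Proof of Lemma 1

Let $f^*$ be the VCG allocation and $f$ the mechanism's allocation. By (3) and $W\le W^*$,

$$n\varphi\ge n\varphi^*-\kappa\,\mathbb E\sum_a|y_a-y_a^*|. \tag{4}$$

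As a function of $\theta_a\in\mathbb R$, the optimum $W^*$ is convex and piecewise linear. It has at most $Q+1$ possible slopes and hence at most $Q$ kinks. Let $g_a$ be the distance from $\theta_a$ to the nearest kink, capped at 1. The kinks do not depend on $\theta_a$, so $\Pr(g_a<\varepsilon)\le2\kappa Q\varepsilon$.

Any feasible allocation that changes $y_a^*$ loses at least $g_a$. Indeed, $f^*$ stays optimal when $\theta_a$ moves by $g_a$ in either direction. In one direction, the other allocation gains on $f^*$ at rate at least 1.

Orient the links according to the sign of $f-f^*$. Decompose this difference into unit cycles and paths, so that each $a$ is an endpoint of exactly $|y_a-y_a^*|$ paths. Applying one piece to $f^*$ keeps each link amount and each user total between its values under $f^*$ and $f$, so the result is feasible. Thus cycles cannot gain welfare, and a path loses at least $g_a$ for each of its endpoints $a$. Summing over the pieces,

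$$W^*-W(f)\ge\tfrac12\sum_ag_a|y_a-y_a^*|.$$

Therefore $\mathbb E\sum_a|y_a-y_a^*|\le2\kappa Q^2\varepsilon n+2n\ell/\varepsilon$ for every $\varepsilon>0$. Optimize $\varepsilon$ and apply (4). ∎

### C.2 Proof of Lemma 2

A *cover* of $U$ is a subset meeting every link within $U$. By the König–Egerváry theorem, $\nu(U)$ is the least total quantity $q(K)$ of a cover $K$. We first show that

$$W^*=\int_0^1\nu(U_t)\,dt. \tag{5}$$

Link $ij$ lies within $U_t$ for a set of prices of length $(v_i-c_j)^+$, which gives "$\le$". Conversely, linear programming duality provides $u_a\ge0$ with $u_i+u_j\ge v_i-c_j$ on every link and $\sum_aq_au_a=W^*$. The buyers with $v_i-u_i\le t<v_i$ and the sellers with $c_j\le t<c_j+u_j$ cover $U_t$. Integrating their total quantity gives "$\ge$".

The VCG deficit is $\sum_a(W^*-W^*_{-a})-W^*$. By (5), it equals $\int_0^1\Delta(U_t)\,dt$, where

$$\Delta(U)=\sum_{a\in U}\big(\nu(U)-\nu(U\setminus a)\big)-\nu(U).$$

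Fix a minimum cover $K$ and a maximum flow in $U$. For $a\in K$, the set $K\setminus a$ covers $U\setminus a$, so the term of $a$ is at least $q_a$. These terms together cancel $\nu(U)$. Hence $\Delta(U)$ is at least the number of users outside $K$ whose removal lowers $\nu$.

A critical link carries at least one unit of the flow, so each user meets at most $Q$ critical links. Equality holds throughout

$$\nu(U)=\sum_{ij}f_{ij}\le\sum_{a\in K}y_a\le q(K),$$

so each link with positive flow has one endpoint outside $K$. For a critical link, removing that endpoint lowers $\nu$. Thus $\Delta(U)\ge\chi(U)/Q$. ∎

### C.3 Proof of Lemma 3

We use the up-right matching theorem [20, 22]. Take two independent samples of $m$ uniform points in the unit square, and allow a point of the first to be matched only to a point of the second above it and to its right. For large $m$, a maximum matching leaves at least $b\sqrt m(\log m)^{3/4}$ points unmatched in expectation.

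A *staircase* is a finite union of upper-right quadrants with rational corners, intersected with the square. By Hall's theorem, the expected maximum excess of the first sample over the second in a staircase is at least $b\sqrt m(\log m)^{3/4}$. Split this excess into the first sample's surplus over its mean and the second sample's shortfall. Their suprema have the same distribution, because the complement of a staircase, rotated by $180^\circ$, is a staircase up to its boundary. Hence, for one sample,

$$\mathbb E\sup_A\big(\#\{\text{points in }A\}-m|A|\big)\ge b\sqrt m(\log m)^{3/4}. \tag{6}$$

Rescale staircases to $\Lambda$. Let $Z$ be the supremum over staircases $A$ of active demand minus active supply located in $A$, at price $p$. For each fixed $A$ this difference has mean zero.

Condition on the active buyers in $\Lambda$ with quantity $Q_B$. Their number $m$ is Poisson with mean $\Theta(N)$. By Jensen's inequality, replacing the contribution of all other users by its mean can only lower the expected supremum. Then (6) and $\mathbb E|m-\mathbb Em|\le C\sqrt N$ give

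$$\mathbb EZ\ge b\sqrt N(\log N)^{3/4}.$$

Adding a user changes $Z$ by at most $Q$, so the Poincaré inequality gives $\operatorname{Var}Z\le2Q^2N$. With probability tending to one as $\rho\to\infty$, we thus have

$$Z\ge b\sqrt N(\log N)^{3/4}\ge b\,C_1^{3/4}\rho s,$$

where $b$ does not depend on $C_1$.

A seller outside a staircase $A$ who is linked to a buyer inside it lies within distance 1 of its boundary. This boundary is a curve of length at most $4s$, so such sellers lie in at most $Cs$ squares of the unit grid. Except with probability $Cs^2e^{-b\rho}=o(1)$, every grid square within distance 1 of $\Lambda$ holds at most $2\rho$ sellers. The outside supply is then at most $C\rho s$, simultaneously for all $A$. For large $C_1$, the active buyers in a maximizing staircase are unservable.

The same argument applies to sellers. Finally, except with probability $C/N$, no user within distance 1 of $\Lambda$ has a type within $N^{-2}$ of $p$. Both sets then remain unservable at $t$. ∎

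### C.4 Counting Critical Links

Take $s,N,t,\Lambda$ as in Lemma 3, and put $\delta=N^{-3}$. Call the market *separated* if no buyer within distance 2 of $\Lambda$ has a seller at a distance in $(1,1+\delta]$. The expected number of such pairs is at most $C\rho^2s^2\delta=o(1)$. So with probability at least $1/2$, the market is separated and both unservable sets exist. Fix such a market.

Let $K$ be a minimum cover of $U_t$, and let $H$ be the active buyers outside $K$. An unservable set cannot be contained in $K$, since replacing it by its active neighbors would give a cheaper cover. Thus $\Lambda$ contains a buyer of $H$ and an active seller outside $K$. That seller is not linked to $H$, so by separation her distance from $H$ exceeds $1+\delta$.

On the segment between these two users, there is a point $z$ at distance exactly $1+\delta/4$ from $H$. Let $i\in H$ attain this distance. Let $z'$ lie on the segment from $i$ to $z$, at distance $3\delta/4$ from $i$.

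Add an active seller anywhere in the open disc of radius $\delta/4$ about $z$. Add an active buyer anywhere in the open disc of the same radius about $z'$. Their quantities are arbitrary. Then:

- The new users are linked, because $|z-z'|=1-\delta/2$.
- The new seller is not linked to $H$, so all her old active neighbors are in $K$.
- The new buyer is within $\delta$ of $i$. By separation, all her old active neighbors are linked to $i$, so they are in $K$.

Thus $K$ covers every link except the one between the new users. Without that link, the maximum trade is still $\nu(U_t)$. With it, at least one more unit is traded. The link is therefore critical.

Active buyers and sellers each have intensity at least 1 for large $\rho$. By the Mecke formula, the expected number of critical links whose seller is within distance 1 of $\Lambda$ is at least $\frac12(\pi\delta^2/16)^2$.

The torus contains at least $bR^2/s^2$ such squares with disjoint 1-neighborhoods. Hence $\mathbb E\chi(U_t)\ge bnN^{-13}$ whenever $|t-p|\le N^{-2}$. Lemma 2 now gives

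$$\varphi^*\ge bN^{-15}\ge\exp(-C\rho^{2/3}).$$

By Lemma 1, either $\varphi\ge\varphi^*/2$ or $\ell\ge b(\varphi^*)^2$. ∎

## D PROOF OF PROPOSITION 4

Let $\sigma_a=1$ for buyers and $\sigma_a=-1$ for sellers. Put $X=\sum_a\sigma_a\bar y_a$ and $e_a=\sigma_a(\bar y_a-y_a)$. Feasibility gives $\sum_ae_a=X$. Also, $X$ is a centered compound Poisson variable with $\mathbb EX^2\ge bn$. Thus

$$\mathbb E\sum_ae_aX\ge bn.$$

Apply the Mecke formula, letting $a$ now be an added user with uniform position and role. Split $X$ into her own term, the sum $X'$ over other users within distance $r$, and the remainder. Given her position, the remainder has mean zero and is independent of $e_a$. Hence

$$b\le\mathbb E\big[|e_a|(Q+|X'|)\big].$$

Let $\eta$ be the conditional expectation of $|e_a|$ given everything except $\theta_a$. Since $\mathbb E(Q+|X'|)^2\le C\rho r^2$, the Cauchy–Schwarz inequality gives $\mathbb E\eta^2\ge b/(\rho r^2)$.

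Types within $\eta/(4\kappa Q)$ of $p$ contribute at most $\eta/2$ to $\eta$. Therefore the conditional expectation of $|\theta_a-p||e_a|$ is at least $\eta^2/(8\kappa Q)$. By (1),

$$\gamma=\mathbb E\big[|\theta_a-p||e_a|\big]\ge b/(\rho r^2).\qquad∎$$

## E PROOF OF PROPOSITION 5

Greedy steps on disjoint links commute. We may therefore serve buyers in decreasing order of value, each buying from her cheapest available neighbors whose costs are below her value. Symmetrically, we may serve sellers in increasing order of cost.

### E.1 Lower Bound on the Gap

Put $\varepsilon=1/\rho$ and fix a point $x$. With probability at least $b_1=e^{-32\pi\kappa}$, no user within distance 2 of $x$ has a type within $2\varepsilon$ of $p$.

By translation invariance, the users in this disc contribute $8\pi\rho\gamma^G$ to (1) in expectation. On the event above, any of them with $y_a\ne\bar y_a$ contributes at least $2\varepsilon$. So with probability at least $b_1-4\pi\rho^2\gamma^G$, the event holds and all these users have $y_a=\bar y_a$.

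In that case, every seller within distance 1 of $x$ with cost below $p+2\varepsilon$ is sold out to buyers with values above $p+2\varepsilon$. A buyer added at $x$ with value in $(p+\varepsilon,p+2\varepsilon)$ gets nothing, and contributes at least $\varepsilon$ to (1). The Mecke formula gives

$$\gamma^G\ge\frac{\varepsilon^2}{2\kappa}\big(b_1-4\pi\rho^2\gamma^G\big).$$

Rearranging yields $\gamma^G\ge b/\rho^2$.

### E.2 Upper Bound on the Gap

If a link lies within $U_t$, so does every heavier link that shares an endpoint with it. Hence the greedy trades within $U_t$ are those of the greedy algorithm run on $U_t$ alone. Let $G_t$ be their expected total amount. Then

$$\mathbb EW=\int_0^1G_t\,dt,\qquad \mathbb E\bar W=\rho R^2\int_0^1\min\{\bar D(t),\bar S(t)\}\,dt.$$

Fix a square $T$ of side $1/2$. Let $A_t$ and $B_t$ be the demand and supply left in $T$ after the run on $U_t$. Translation invariance gives

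$$n\gamma^G=4R^2\int_0^1\min\{\mathbb EA_t,\mathbb EB_t\}\,dt. \tag{7}$$

A greedy step maps two remaining quantities $(x,y)$ to $((x-y)^+,(y-x)^+)$. This map does not increase $\ell_1$ distances. Treating an absent user as having quantity zero, we see that adding one user changes the vector of remaining quantities by at most $Q$ in $\ell_1$.

Thus $|\nabla_aA_t|\le Q$. Also, the integral of $\mathbb E|\nabla_aA_t|$ over the position of $a$ is at most $Q|T|$, as we see by fixing $a$ and translating $T$ instead. The Poincaré inequality gives $\operatorname{Var}A_t\le C\rho$, and the same holds for $B_t$.

All buyers and sellers in $T$ are linked, so $A_tB_t=0$. One of the two variables therefore vanishes with probability at least $1/2$, and its mean is at most $C\sqrt\rho$ by Chebyshev's inequality. Now (7) gives $\gamma^G\le C/\sqrt\rho$, which completes (i).

### E.3 The Fee

Let $g(k,l)$ be the expected greedy amount with $k$ buyers and $l$ sellers, who have independent positions and quantities, are ranked by index, and may use all links. Let $G(\lambda,\mu)$ be its mean when $k,l$ are independent Poisson variables with means $\lambda R^2,\mu R^2$. Then $G_t=G(\lambda_t,\mu_t)$, where $\lambda_t=\rho(1-F_B(t))$ and $\mu_t=\rho F_S(t)$.

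Differentiating the Poisson weights gives

$$\partial_\lambda G=R^2\,\mathbb E[g(k+1,l)-g(k,l)].$$

A last-ranked buyer does not affect other trades, so this is $R^2$ times her expected purchase. A buyer of value $t$ added to the full market makes exactly the purchase of a last-ranked buyer added to $U_t$. The same reasoning applies to sellers. The derivatives are bounded and continuous, so the Mecke formula gives

$$\mathbb E\sum_ah_ay_a=\int_0^1\big(\lambda_t\,\partial_\lambda G+\mu_t\,\partial_\mu G\big)(\lambda_t,\mu_t)\,dt=\rho\frac{d}{d\rho}\mathbb EW.$$

Since $n$ is proportional to $\rho$ and $\mathbb E\bar W/n$ is constant, (3) becomes $\varphi\ge-\rho\,d\gamma^G/d\rho$. This proves (ii).

Finally, fix the constant $b$ of (i). Choose $C$ so large that the upper bound in (i) gives $\gamma^G(C\rho^4)\le b/(2\rho^2)$. If $-u\,d\gamma^G/du<b/u^2$ held throughout $[\rho,C\rho^4]$, integration would give $\gamma^G(\rho)<b/\rho^2$, contradicting (i). Together with (ii), this proves (iii). ∎
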